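# When Is the Truth the Simplest Explanation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three independent agents with invertible channels determine the distribution of the event they observe, provided the number of possible events is known. Without that proviso the same reports have many explanations, and it is natural to choose the one of least entropy. We ask how many agents are needed before this rule selects the truth.

For a fair bit and agents who are right with probability $(1+\delta)/2$, the answer is $(1+o(1))\sqrt{2\ln\ln(1/\delta)}/\delta$. The least entropy of an explanation of $K$ such reports is $\min\{1,\,K^2\delta^2/(2\ln\ln K)\}+o(1)$ bits, and beyond the threshold the truth is the unique minimizer. The worst-case threshold has the same order on every finite alphabet. For Rényi entropy of order $\alpha$ it is $\delta^{-4\alpha/(1+3\alpha)+o(1)}$ if $0<\alpha<1$, and of order $\delta^{-2}$ if $1<\alpha<\infty$.

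## I. Introduction

Suppose that many witnesses report on the same event. Should we believe the simplest account of what they say?

Nötzel and Swetly [1] model the event as a draw from a distribution $p$ on $r$ letters, and the witnesses, or agents, as $K$ independent invertible channels. They show that three agents determine $p$ up to a permutation. They also note a danger, which they call a *perfect conspiracy*: a system with more than $r$ states may produce exactly the same reports.

Such larger systems exist for every $K$, and no amount of data excludes them. An observer who accepts $p$ is therefore using Occam's razor. If simplicity means having few states, this is justified, because no explanation has fewer than $r$. But a system with very many states can have small entropy, if nearly all of them are rare. This leads to our question:

*How many agents does it take before every conspiracy has more entropy than the truth?*

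The answer depends on the strength $\delta$ of the agents. There are two obvious guesses. One is three, the number needed for identification. The other is about $\delta^{-2}$, the number needed to decode a single event. Both are wrong.

*We prove that the required number has order $\delta^{-1}\sqrt{\ln\ln(1/\delta)}$, and we find the constant for binary events. Below the threshold, binary symmetric agents can be imitated exactly by a system that almost always rests in one state and occasionally dictates the reports of a small committee. Above it, every other explanation has strictly more entropy than the truth.*

The iterated logarithm appears because the cheapest conspiracy uses committees of about $\log K$ different sizes.

**Outline of the paper.** Section II turns the question into a moment problem, and Section III contains the definitions. The results are stated in Section IV and proved in Section V. The appendix (Section VI) compares them with the conspiracy theorem of [1] and with Wyner's common information. Section VII lists open problems.

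### A. Historical notes and connections to other approaches

Uniqueness among explanations with the fewest states goes back to Kruskal [2]; see [3] for its statistical uses. Lovitz and Petrov [4] generalize it and also treat decompositions with more terms than the rank. These results count states and ignore their weights. Vandermeulen and Scott [5] show that four agents exclude rival mixtures of any size, if all agents in the rival system share one channel. Our conspiracies use different channels.

The least entropy of a variable that makes given variables conditionally independent is the *common entropy* of Kumar, Li and El Gamal [6]. Multivariate bounds appear in [7]. Yu and Tan [8] determine the corresponding rate for two binary symmetric variables. Kocaoglu et al. [9] use common entropy and its Rényi versions for causal inference. Wyner's common information [10] was studied for many noisy copies of a bit in [11]. We know of no earlier result that gives the common entropy of many weak copies, or the point at which the true source becomes its minimizer.

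Several tools are borrowed. Lemma 1 uses pointwise domination, as does [8]. Lemma 3 uses the method of mixtures of Robbins and Siegmund [12], in the self-normalized form of [13], and majorants of Chebyshev–Markov type. Committees are sparsified by Newman's sampling argument [14]. Tensor identities from points on a rational curve, which we use for $\alpha<1$, are related to Derksen's examples [15].

## II. Notation, problem statement and the moment framework

### A. Notation

We write $[r]=\{1,\dots,r\}$ and $\log=\log_2$. The Shannon entropy is $H=H_1$, the binary entropy function is $h$, and
$$H_\alpha(s)=\frac{1}{1-\alpha}\log\sum_\theta s(\theta)^\alpha\qquad(\alpha\neq1).$$
The image of a distribution $s$ under a map $g$ is $g(s)$. For an event $B$ we put $\mathbb E[Z;B]=\mathbb E[Z\mathbf 1_B]$. Unspecified constants may depend on $p$, $\alpha$ and other fixed parameters, but not on $K$, $\delta$ or the explanation considered.

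A channel is a column-stochastic matrix. An invertible channel $W$ has *strength at least $\delta$* if $\|W^{-1}z\|_1\le\|z\|_1/\delta$ for all $z$. The binary symmetric channel $W(y|x)=(1+\delta xy)/2$ on $\{\pm1\}$ has strength exactly $\delta$.

### B. Problem statement

A *system* consists of a strictly positive distribution $p$ on $[r]$, where $r\ge2$, and invertible channels $W_1,\dots,W_K$ on $[r]$. Its output is
$$q(y)=\sum_{j\in[r]}p(j)\prod_{k=1}^KW_k(y_k|j).$$
An *explanation* consists of a strictly positive distribution $s$ on any finite set, and arbitrary channels $V_k$ from that set to $[r]$, such that
$$q(y)=\sum_\theta s(\theta)\prod_{k=1}^KV_k(y_k|\theta)\qquad\text{for all }y.\tag{1}$$

We use the following known theorem [1, Theorem 1], [2]: *for $K\ge3$, two systems on $[r]$ with the same output differ only by a relabelling of the states.* It has this consequence.

**(R)** *Let $K\ge3$ and $0<\alpha<\infty$. If an explanation has $H_\alpha(s)\le H_\alpha(p)$ and $g(s)=p$ for some map $g$, then it is a relabelling of the system.*

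Indeed, splitting a state strictly increases $H_\alpha$, so $s$ has $r$ states. The two-agent marginals of $q$ have rank $r$, so every $V_k$ is invertible and the theorem applies.

### C. Moment framework

Let $\xi$ be a random sign with mean $\mu$. A *$\delta$-imitation of $\xi$* is a strictly positive distribution $s$ on a finite set, with functions $v_1,\dots,v_K$ on that set, such that
$$|v_k|\le1/\delta,\qquad \mathbb E\prod_{k\in S}v_k=\mathbb E\,\xi^{|S|}\quad\text{for all }S\subseteq[K].\tag{2}$$
It remains an imitation if we decrease $\delta$ or dismiss some agents. For a system of binary symmetric channels of strength $\delta$, imitations correspond exactly to explanations, through $V_k(y|\theta)=(1+\delta v_k(\theta)y)/2$.

Now take an explanation of any system whose channels have strength at least $\delta$. The vector $u_k(\theta)=W_k^{-1}V_k(\cdot|\theta)$ has coordinate sum $1$ and $\ell_1$-norm at most $1/\delta$. Applying $\bigotimes_kW_k^{-1}$ to (1) gives $\mathbb E\bigotimes_ku_k=\sum_jp(j)e_j^{\otimes K}$, where the $e_j$ are the unit vectors. Hence, for each letter $j$, the functions
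$$v_k^{(j)}=2(u_k)_j-1=(u_k)_j-\sum_{i\ne j}(u_k)_i\tag{3}$$
form a $\delta$-imitation of a sign $\xi^{(j)}$ with $\mathbb P(\xi^{(j)}=1)=p(j)$.

## III. Definitions

**Definition 1.** A system is *$\alpha$-simplest* if every explanation with $H_\alpha(s)\le H_\alpha(p)$ is a relabelling of it. We write $K_\alpha(p,\delta)$ for the least integer such that every system with source $p$, at least that many agents, and channels of strength at least $\delta$ is $\alpha$-simplest.

**Definition 2.** For binary $p=(p_+,p_-)$, let $G(p,K,\delta)$ be the infimum of $H(s)$ over all explanations of the system with $K$ binary symmetric channels of strength $\delta$. This is the common entropy of the reports. We put $\mu=p_+-p_-$ and $\sigma^2=1-\mu^2=4p_+p_-$.

**Example 1 (A resting state).** In the system of Definition 2, let $t=K\operatorname{artanh}\delta$ and $u=\frac1K\sum_ky_k$. Let $Q$ be the product distribution on $\{\pm1\}^K$ whose coordinates have mean $\tanh(\mu t/K)$. Then
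$$q(y)=w_*\,Q(y)\,(1+\Gamma(u)),\qquad w_*=\Big(\frac{\cosh(\mu t/K)}{\cosh(t/K)}\Big)^K,\qquad \Gamma(u)=\mathbb E\,e^{t(\xi-\mu)u}-1.\tag{4}$$
Jensen's inequality gives $\Gamma\ge0$. So $q$ is explained by one state $Q$, of weight $w_*\ge(1-\delta^2)^{K/2}$, together with at most $2^K$ point masses.

When $K\delta^2$ is small, the point masses have total weight about $\sigma^2K\delta^2/2$. They contribute at most about $\sigma^2K^2\delta^2/2$ bits. Thus even a small multiple of $1/\delta$ agents is too few.

## IV. Main results, examples

Our first theorem says that Example 1 can be improved by a factor $\ln\ln K$, and by no more.

**Theorem 1 (The entropy of a perfect conspiracy).** *Fix a strictly positive binary $p$, and put*
$$\rho=\frac{\sigma^2K^2\delta^2}{2\ln\ln K}.$$

*(a) As $K\to\infty$, uniformly in $0<\delta\le1$,*
$$G(p,K,\delta)=\min\{H(p),\rho\}+o(1).$$

*(b) Fix $\rho_0>H(p)$. If $K$ is sufficiently large and $\rho\ge\rho_0$, then every system with source $p$ and $K$ channels of strength at least $\delta$ is $1$-simplest. In particular, $G(p,K,\delta)=H(p)$ exactly.*

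*Consequently, as $\delta\to0$,*
$$K_1(p,\delta)=(1+o(1))\,\frac{\sqrt{2H(p)\ln\ln(1/\delta)}}{\sigma\delta}.$$

**Remark 1.** At this threshold $K\delta^2\to0$. The reports then carry almost no information about any single event. Nevertheless, no hidden variable with less entropy than the event can reproduce them.

The second theorem covers all finite alphabets and all Rényi entropies of positive finite order.

**Theorem 2 (All alphabets and orders).** *Fix a strictly positive $p$ on $[r]$ and $0<\alpha<\infty$. There are $c,C>0$ such that the following hold for all sufficiently small $\delta$.*

*(a) If $\alpha<1$, then*
$$c\,\delta^{-\frac{4\alpha}{1+3\alpha}}\le K_\alpha(p,\delta)\le C\,\delta^{-\frac{4\alpha}{1+3\alpha}}\,\big(\ln(1/\delta)\big)^{\frac{2\alpha}{1+3\alpha}}.$$

*(b) If $\alpha=1$, then*
$$c\,\delta^{-1}\sqrt{\ln\ln(1/\delta)}\le K_1(p,\delta)\le C\,\delta^{-1}\sqrt{\ln\ln(1/\delta)}.$$

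*(c) If $\alpha>1$, then $c\,\delta^{-2}\le K_\alpha(p,\delta)\le C\,\delta^{-2}$.*

**Remark 2.** Counting states corresponds to $\alpha=0$, where three agents suffice for every $\delta$. The exponent of $1/\delta$ rises continuously from $0$ to $1$ as $\alpha$ goes from $0$ to $1$, and then jumps to $2$. For example, it is $4/5$ at $\alpha=1/2$. The number $4$ in (a) occurs because four moments determine a two-point distribution among all distributions on the line, while three do not.

## V. Proofs

We begin with three lemmas about imitations, and then prove the theorems in order.

**Lemma 1.** *In a $\delta$-imitation, every state satisfies*
$$\delta^2\sum_{k=1}^Kv_k(\theta)^2\le\log\frac1{s(\theta)}+2K\delta.$$

*Proof.* For $y\in\{\pm1\}^K$, (2) gives $\mathbb E\prod_k(1+\delta v_ky_k)\le(1+\delta)^K$. All factors are nonnegative. Matching $y_k$ to the sign of $v_k(\theta)$ gives $s(\theta)\prod_k(1+\delta|v_k(\theta)|)\le(1+\delta)^K$. Take logarithms, and use $\log(1+z)\ge z^2$ on $[0,1]$. ∎

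For a set $I$ of $n\ge2$ agents, define their average opinion and their disagreement by
$$a=\frac1n\sum_{k\in I}v_k,\qquad \beta=\frac1{n^2}\sum_{k\in I}(v_k-a)^2 .$$
With $\Delta_k=\mathbb Ev_k^2-1$, equation (2) gives
$$\mathbb Ea=\mu,\qquad \mathbb E\beta=\frac{n-1}{n^3}\sum_{k\in I}\Delta_k,\qquad \mathbb Ea^2=1+\frac n{n-1}\mathbb E\beta\ge1.\tag{5}$$

**Lemma 2.** *Call at most $T$ states heavy, where $T<K$, and call the others light. One can dismiss $T$ agents so that every set $I$ of $n\ge2$ remaining agents satisfies*
$$\mathbb E\beta\le\frac1{n^2}\sum_{\theta\text{ light}}s(\theta)\sum_{k=1}^Kv_k(\theta)^2.$$

*Proof.* Let $F=\sum_{\theta\text{ light}}s(\theta)v(\theta)v(\theta)^\top$. By (2), $\operatorname{diag}(\Delta_k)=\mathbb E\,vv^\top-\mathbf 1\mathbf 1^\top$. In the semidefinite order, this is at most $F$ plus a matrix of rank at most $T$. By Weyl's inequalities, the $(T+i)$-th largest $\Delta_k$ is at most the $i$-th largest eigenvalue of $F$.

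Dismiss the $T$ agents with the largest $\Delta_k$. Since $F$ is positive semidefinite, $\sum_{k\in I}\Delta_k\le\operatorname{tr}F$. Now use (5). ∎

In the next lemma every error term is proportional to $\mathbb E\beta$. This is what will give exact minimality.

**Lemma 3.** *Consider a sequence of $\delta$-imitations with $n\to\infty$ and $n\delta\to\infty$. Put $\mathcal E=2\ln\ln n\cdot\mathbb E\beta$. Each of the following holds for all large $n$, with $A,\zeta,C$ independent of $n$.*

*(i) For every $\varepsilon>0$ there is $A$ such that $\mathbb E[a^2;|a|>A]\le(1+\varepsilon)\mathcal E$.*

*(ii) For every $c>1/4$ there is $\zeta>0$ such that $\mathbb P(a\ge1-\zeta)\le\mathbb P(\xi=1)+c\,\mathcal E$.*

*(iii) For every $\zeta\in(0,1)$ there is $C$ such that $\mathbb P(|a\mp1|<\zeta)\ge\mathbb P(\xi=\pm1)-C\mathcal E$.*

*Proof.* Put $\pi_\lambda(a)=(1+\lambda a/n)^n$. By (2),
$$\mathbb E\prod_{k\in I}(1+\lambda v_k/n)=\mathbb E\,\pi_\lambda(\xi).$$
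For bounded $\lambda$ we have $|\lambda v_k/n|\le|\lambda|/(n\delta)\to0$. Expand each $\ln(1+\lambda v_k/n)$ to second order about $\lambda a/n$. The linear terms cancel. Thus, for fixed $\varepsilon>0$ and large $n$, uniformly for bounded $\lambda$,
$$\mathbb E\big[\pi_\lambda(a)\,e^{-(1+\varepsilon)\lambda^2\beta/2}\big]\le\mathbb E\,\pi_\lambda(\xi).\tag{6}$$

(i) Assume $\varepsilon<1/20$. Put $C_\lambda=(\pi_\lambda+\pi_{-\lambda})/2$. This is a polynomial in $a^2$ whose coefficients are nonnegative and bounded by those of $\cosh\lambda a$. On $(0,1]$ take the measure
$$d\omega=\frac{\varepsilon^2\,d\lambda}{\lambda^3\ln^{1+\varepsilon}(e/\lambda)},\qquad\text{so that}\quad\int\lambda^2\,d\omega=\varepsilon.$$
Define
$$U=\int\big(C_\lambda(a)e^{-(1+\varepsilon)\lambda^2\beta/2}-1\big)\,d\omega,\qquad U_0(a)=\int(C_\lambda(a)-1)\,d\omega .$$
By (6), $\mathbb EU\le U_0(1)$. The function $U_0$ is convex in $a^2$ and vanishes at $0$. Its slope $\gamma=U_0'(1)/2$ therefore satisfies $U_0(1)\le\gamma\le\varepsilon$, and
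$$U\ge U_0(1)+\gamma(a^2-1)-\beta\cosh A\qquad\text{if }|a|\le A.\tag{7}$$

Let $M=2(1+5\varepsilon)\ln\ln n$. We claim that, for a large constant $A$,
$$U\ge a^2-(M+1)\beta\qquad\text{if }|a|>A.\tag{8}$$
The integrand of $U$ is always at least $-\lambda^2\beta$. This proves (8) when $a^2\le M\beta$.

Otherwise put $x=\min\{M,|a|\}$, and consider those $\lambda$ with $x-1\le\lambda|a|\le x$. For them $\lambda^2\beta\le x$ and $C_\lambda(a)\ge\frac12e^{(1-\varepsilon)(x-1)}$. Their contribution to $U$ is therefore at least
$$a^2\cdot\frac{\varepsilon^2\big(\frac16e^{(1-3\varepsilon)x/2}-1\big)}{x^3\ln^{1+\varepsilon}(e|a|)}.$$
If $x=|a|>A$, the fraction exceeds $1$ once $A$ is large. If $x=M$, it exceeds $1$ for large $n$, because $|a|\le1/\delta\le n$ and $(1-3\varepsilon)(1+5\varepsilon)>1+\varepsilon$. The remaining $\lambda$ contribute at least $-\beta$. This proves (8).

Write $\mathcal T=\mathbb E[a^2;|a|>A]$. By (5),
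$$\mathbb E[a^2-1;|a|\le A]\ge\mathbb P(|a|>A)-\mathcal T.$$
Take expectations in (7) and (8), and use $\mathbb EU\le U_0(1)\le\gamma$. We obtain
$$(1-\varepsilon)\mathcal T\le(M+1+\cosh A)\,\mathbb E\beta.$$
Since $\varepsilon$ is arbitrary, (i) follows. It remains true when $A$ is increased.

(ii) and (iii). Put $S_\lambda=(\pi_\lambda-\pi_{-\lambda})/2$. For $b>1/4$ define
$$f(a)=\frac{1+a}2-\frac{S_\lambda(a)-aS_\lambda(1)}{2(S_\lambda'(1)-S_\lambda(1))}+b\Big[1-a^2+2\,\frac{C_\lambda(a)-C_\lambda(1)}{C_\lambda'(1)}\Big].$$
Then $f(1)=1$, $f(-1)=0$ and $f'(\pm1)=0$. As $n\to\infty$, $f$ converges locally uniformly, with its derivatives, to the same expression with $\cosh\lambda a$ and $\sinh\lambda a$.

In that limit, as $\lambda\to\infty$, the coefficients of $\pi_{\pm\lambda}$ are $(2b\mp\frac12+o(1))/(\lambda e^\lambda)$, and $f''(\pm1)=\lambda(2b\mp\frac12+o(1))$. Fix $\lambda$ so that these four numbers are positive.

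For fixed $A$ and large $n$ we then have $f''''>0$ on $[-A,A]$, so $f'$ has at most three zeros there. These must be the minima at $\pm1$ and one maximum between them. Hence $f\ge0$ on $[-A,A]$, and $f\ge1$ on $[1-\zeta,A]$ for some $\zeta>0$ independent of $n$ and $A$.

Estimate the quadratic part of $f$ by (5). For the other terms, (6) gives
$$\mathbb E[\pi_{\pm\lambda}(a);|a|\le A]\le\mathbb E\,\pi_{\pm\lambda}(\xi)+\lambda^2e^{\lambda A}\,\mathbb E\beta.$$
Since $\mathbb Ef(\xi)=\mathbb P(\xi=1)$, the result is
$$\mathbb E[f(a);|a|\le A]+\mathbb P(|a|>A)\le\mathbb P(\xi=1)+(b+O(1/A))\,\mathcal T+O_A(\mathbb E\beta).\tag{9}$$
Choose $b\in(1/4,c)$ and then $A$ large. Now (ii) follows from (i), because $\mathbb E\beta=\mathcal E/(2\ln\ln n)$.

For (iii), note that the square bracket in $f$ is nonnegative, by convexity in $a^2$. Its limit vanishes only at $\pm1$. Keeping $\lambda$ fixed, we can therefore increase $b$ until $f(-1\pm\zeta)\ge1$. The shape of $f$ is unchanged, so $f\ge1$ at every point of $[-A,A]$ with $|a+1|\ge\zeta$. Then (9) and (i) give (iii) for the point $-1$. Replace $(v,\xi)$ by $(-v,-\xi)$ for the point $+1$. ∎

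**Proof of Theorem 1.** The quantity $G$ lies in $[0,H(p)]$ and is nondecreasing in $\delta$. Also, decreasing $\delta$ enlarges the class of systems in (b). It therefore suffices to keep $\rho\in(0,\infty)$ fixed as $K\to\infty$. Then $K\delta$ has order $\sqrt{\ln\ln K}$.

*Step 1: committees.* Use the notation of Example 1, where now $t\sim K\delta$. Fix $\varepsilon\in(0,1)$. Let $m_0\sim K^{1/4}$ be even, and let $d_0$ be the largest even integer with $d_0^2\le(2-2\varepsilon)m_0\ln\ln K$. Put
$$m_i=4^im_0,\qquad d_i=2^id_0,\qquad M=d_0^2/m_0,\qquad N=\lfloor\tfrac18\log K\rfloor,$$
and $R=8e^{M/2}\le8(\ln K)^{1-\varepsilon}$. Sums over $i$ below run over $0\le i<N$.

Given $y$, draw a committee of $m_i$ agents uniformly with replacement. The probability that their reports sum to $\pm d_i$ is $P_iB_i(u)$. Here $P_i$ is that probability for fair coins, and
$$B_i(u)=(1-u^2)^{m_i/2}\cosh(d_i\operatorname{artanh}u),\qquad B_i(\pm1)=0.$$
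Stirling's formula gives $P_i\ge1/K$ for large $K$. Moreover,
$$0\le B_i\le\max_\phi e^{d_i\phi-m_i\ln\cosh\phi}=e^{M/2+O(M^2/m_i)}\le R/4 .$$
Write $z_i=d_i^2u^2$ and $B_i=1+\frac12(d_i^2-m_i)u^2\psi_i$. Use Taylor expansion when $z_i\le1$, and the last display otherwise. For large $K$ and $u\neq0$ we get
$$1-Cz_i\le\psi_i\le\min\{1+Rz_i,\;R/z_i\}.\tag{10}$$

*Step 2: fitting the committees below $q$.* Put
$$\gamma=\frac1{12R},\qquad c_i=\gamma(1-\gamma)^i,\qquad \nu=\sigma^2t^2\Big(1-\frac1{\ln K}\Big),\qquad w_i=\frac{\nu c_i}{d_i^2-m_i}.$$
We claim that
$$\sum_iw_i(B_i(u)-1)\le\Gamma(u)\qquad(|u|\le1).\tag{11}$$
This is trivial at $u=0$. Otherwise let $l\ge0$ be the least integer with $4^ld_0^2u^2>1$. By (10), and since $c_i\le\gamma(1-\gamma)^l2^{|i-l|}$,
$$\sum_ic_i\psi_i\le1-(1-\gamma)^l+4R\sum_ic_i4^{-|i-l|}\le1-(1-\gamma)^l+12R\gamma(1-\gamma)^l=1.$$
So the left side of (11) is at most $\nu u^2/2$.

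For $|u|\le K^{-1/20}$ we have $\Gamma(u)=\frac12\sigma^2t^2u^2(1+O(t|u|))\ge\nu u^2/2$. For larger $|u|$, convexity gives $\Gamma(u)\ge\nu K^{-1/10}/2$, whereas $\sum_iw_iB_i=O(\nu RK^{-1/4})$. This proves (11).

*Step 3: the explanation and its entropy.* For each $i$, sample $K^8$ committees independently. Let $\tilde B_i(y)$ be the fraction of them whose reports sum to $\pm d_i$, divided by $P_i$. By Hoeffding's inequality,
$$|\tilde B_i(y)-B_i(u)|\le K^{-2}\qquad\text{for all }y,$$
except with probability at most $2^{K+1}e^{-2K^2}$. Fix committees for which this holds. Put $w=1-(1+K^{-2})\sum_iw_i$, which is positive for large $K$. By (4) and (11),
$$q=w_*wQ+\sum_iw_*w_i\tilde B_iQ+w_*\varrho\,Q\tag{12}$$
with a remainder $\varrho\ge0$.

The first term is a multiple of one product distribution. The term with index $i$ is a nonnegative combination of at most $K^82^{m_i}$ product distributions, namely $Q$ conditioned on the reports of one committee. Split the last term into point masses. This is an exact explanation.

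Under $Q$ we have $\mathbb E_Qu^2=(1+O(t^2/K))/K$ and $\mathbb E_Qu^4=O(K^{-2})$. Since $d_i^2=O(K^{1/2}\ln\ln K)$, (10) yields
$$\mathbb E_Q[u^2\psi_i]=\frac{1+O(K^{-1/3})}K,\qquad \mathbb E_Q\tilde B_i=1+o(1).$$
Also,
$$\mathbb E_Q\Gamma=\frac1{w_*}-1=\frac{\sigma^2t^2}{2K}\big(1+O(t^2/K)\big),\qquad \sum_ic_i=1-(1-\gamma)^N=1-O(1/\ln K),$$
the latter because $\gamma N\ge c(\ln K)^\varepsilon$. It follows that $\mathbb E_Q\varrho=O(t^2/(K\ln K))=o(1/K)$.

The first term of (12) has mass $1-O(K^{-1/5})$, so choosing among the $N+2$ terms costs $o(1)$ bits. The point masses cost at most $K\,\mathbb E_Q\varrho=o(1)$ further bits. Therefore
$$G\le(1+o(1))\sum_iw_i(m_i+8\log K)+o(1)\le(1+o(1))\frac{\nu}{M-1}+o(1)\longrightarrow\frac\rho{1-\varepsilon}.$$
Together with $G\le H(p)$, this gives the upper bound in (a).

*Step 4: the lower bound.* Assume $p_+\ge p_-$. Take any sequence of $\delta$-imitations with $K\to\infty$ and $H(s)\le H(p)$. Call a state light if $s(\theta)<K^{-1/2}$, and put
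$$D=\sum_{\theta\text{ light}}s(\theta)\log\frac1{s(\theta)},\qquad \eta=\sum_{\theta\text{ light}}s(\theta)\le\frac{2D}{\log K},\qquad \kappa=\frac{2\ln\ln K}{K^2\delta^2}=\frac{\sigma^2}{\rho}.$$
Lemma 2 leaves $n\ge K-\sqrt K$ agents. Since $K\delta=o(\log K)$, Lemma 1 gives
$$\mathcal E\le(1+o(1))\kappa D.\tag{13}$$
In particular $\mathbb E\beta\to0$.

Let $1-x$ be the largest weight of $s$. If $x\ge p_-$, then $p$ majorizes $s$, and $H(s)\le H(p)$ forces $s=p$ up to order. So $x\le p_-$ in all cases. The chain rule gives
$$H(s)\ge h(x)+D-\eta\log(1/x).\tag{14}$$
The last term tends to $0$, since $\eta\le x$ and $\eta\to0$.

By (5), $\mathbb Ea^2\to1$. Pass to a subsequence along which $x\to x_\infty$, $D\to D_\infty$, the variable $a$ converges in law to some $a_\infty$, and its value at the heaviest state converges to some $a_0$.

Uniform integrability gives $\mathbb Ea_\infty=\mu$. Fatou's lemma and (6) give $\mathbb Ee^{\lambda a_\infty}\le e^{|\lambda|}$ for every $\lambda$, so $|a_\infty|\le1$. Lemma 3(i) and (13) now imply
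$$1-\mathbb Ea_\infty^2\le\kappa D_\infty.\tag{15}$$

The variable $(1-a_\infty)/2$ lies in $[0,1]$ and has mean $p_-$. It has mass at least $1-x_\infty$ at $z=(1-a_0)/2$. Hence $p_--x_\infty\le(1-x_\infty)z\le p_-$. Checking the two endpoints, by concavity,
$$1-\mathbb Ea_\infty^2\ge4(1-x_\infty)z(1-z)\ge4p_+(p_--x_\infty)=\sigma^2(1-x_\infty/p_-).$$
Combining this with (14), (15) and the concavity of $h$, we get
$$\liminf H(s)\ge h(x_\infty)+D_\infty\ge\frac{x_\infty}{p_-}H(p)+\Big(1-\frac{x_\infty}{p_-}\Big)\rho.\tag{16}$$
This proves (a).

*Step 5: exact minimality.* Let $\rho>H(p)$, and suppose (b) fails for infinitely many $K$. By (3), the offending explanations give a sequence as in Step 4.

Now (16) forces $x_\infty=p_-$ and $D_\infty=0$. By (15), $a_\infty$ has the law of $\xi$. Thus $a_0=1$, after exchanging the letters if $p$ is uniform. For any fixed $c>1/4$, Lemma 3(ii) and (13) give
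$$p_--x\le(c+o(1))\kappa D.\tag{17}$$
Since $x\to p_-$, the last term in (14) is $o(1)D$. Hence
$$(1-o(1))D\le H(p)-h(x)\le h'(x)(p_--x)\le\Big(c\kappa\log\frac{p_+}{p_-}+o(1)\Big)D .$$
But
$$\frac\kappa4\log\frac{p_+}{p_-}=\frac{p_+p_-}\rho\log\frac{p_+}{p_-}\le\frac{H(p)}\rho<1.$$
Taking $c$ close to $1/4$ shows that $D=0$ for large $K$. Then (17) gives $x=p_-$, so $s=p$ up to order. By (R) the explanation is a relabelling, a contradiction.

The formula for $K_1$ follows by solving $\rho=H(p)$ for $K$. ∎

For Theorem 2 we need a version of Lemma 3(iii) that holds for all $\delta$, and a way to combine the letters.

**Lemma 4.** *For $n\ge4$ and $\zeta\in(0,1)$, every imitation satisfies*
$$\mathbb P(|a\mp1|<\zeta)\ge\mathbb P(\xi=\pm1)-C_\zeta\,\mathbb E(\beta+\beta^2).$$

*Proof.* Let $\bar e_d(v)$ be the average of $\prod_{k\in S}v_k$ over the $d$-element subsets $S$ of $I$. Then $\mathbb E\,\bar e_d(v)=\mathbb E\,\xi^d$, and
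$$\bar e_d(v)=\sum_{i=0}^d\binom di a^{d-i}\,\bar e_i(v-a\mathbf 1).$$
The term $i=1$ vanishes. Newton's identities give $|\bar e_i(v-a\mathbf 1)|\le C\beta^{i/2}$ for $i=2,3,4$. Thus
$$|\mathbb Ea^d-\mathbb E\xi^d|\le C\,\mathbb E(\beta+a^2\beta+\beta^2)\qquad(d=3,4).$$
By (5), $\mathbb E(a^2-1)^2\le\mathbb Ea^4-1$. Also $a^2\beta\le\beta+(a^2-1)^2/(2C)+C\beta^2/2$. It follows that $\mathbb E(a^2-1)^2$ and $|\mathbb Ea^3-\mu|$ are both $O(\mathbb E(\beta+\beta^2))$.

Now take expectations in the elementary inequality
$$\mathbf 1_{|a-1|\ge\zeta}\le\tfrac12-\tfrac14(3a-a^3)+\zeta^{-2}(a^2-1)^2 .$$
This gives the claim for $+1$. The claim for $-1$ follows by symmetry. ∎

**Lemma 5.** *Form the averages $a^{(j)}$ of the imitations (3) over one common set of agents. Suppose that*
$$\mathbb P(|a^{(j)}\mp1|<1/r)\ge\mathbb P(\xi^{(j)}=\pm1)-\varepsilon$$
*for all $j$ and both signs. Then some map $g$ satisfies $\|g(s)-p\|_1\le2r(2r+1)\varepsilon$.*

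*Proof.* With probability at least $1-2r\varepsilon$, each number $(1+a^{(j)})/2$ is within $1/(2r)$ of $0$ or $1$. These numbers sum to $1$, so exactly one of them is then close to $1$. Let $g$ be its index, and define $g$ arbitrarily on the other states. Then $g(s)(j)\ge p(j)-(2r+1)\varepsilon$ for every $j$. ∎

**Proof of Theorem 2.** *Upper bounds.* Let an explanation have $H_\alpha(s)\le H_\alpha(p)$. In each case we specify the heavy states, apply Lemma 2 to each of the $r$ imitations (3), and keep the agents that are never dismissed. By (R), it suffices to find $g$ with $g(s)=p$. Below, $\kappa>0$ is a small constant, and the constants $C$ do not depend on it.

(a) Suppose $K^{3+1/\alpha}\delta^4\ge\kappa^{-1}\ln^2K$ with $K$ large. Decrease $\delta$ until equality holds. Then $\tau=K\delta\le1$.

We have $\sum_\theta s(\theta)^\alpha\le\sum_jp(j)^\alpha\le r$. Call $\theta$ light if $s(\theta)^\alpha<2r^2/K$. There are at most $K/(2r)$ heavy states, so $n\ge K/2$. Put
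$$D=\sum_{\theta\text{ light}}s(\theta)^\alpha,\qquad \ell(\theta)=\log(1/s(\theta))+2.$$
Lemmas 1 and 2 give $\beta\le4\tau^{-2}\ell$ everywhere, and $\mathbb E\beta\le4\tau^{-2}\sum_{\text{light}}s\ell$. Heavy states have $\ell=O(\ln K)$. Light states have $s\ell^i\le Cs^\alpha K^{1-1/\alpha}\ln^iK$ for $i=0,1,2$. Therefore
$$\mathbb E(\beta+\beta^2)\le C\tau^{-4}K^{1-1/\alpha}\ln^2K\cdot D=C\kappa D,$$
and the light states have total mass $o(1)D$.

By Lemmas 4 and 5, there is $g$ with $\|g(s)-p\|_1\le C\kappa D$. The heavy states in $g^{-1}(j)$ have mass at least $p(j)-(C\kappa+o(1))D$. For small $\kappa$, subadditivity of $z^\alpha$ gives
$$\sum_\theta s(\theta)^\alpha\ge\sum_j\big(p(j)-(C\kappa+o(1))D\big)^\alpha+D\ge\sum_jp(j)^\alpha+D/2 .$$
So $D=0$ and $g(s)=p$.

(b) Suppose $K^2\delta^2\ge2\kappa^{-1}\ln\ln K$ with $K$ large, and again decrease $\delta$ to get equality. Define the light states, $D$ and $\eta$ as in Step 4 above. Then $n\ge K-r\sqrt K$, $D\le\log r$, and (13) holds for every letter.

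By Lemmas 3(iii) and 5, there is $g$ with $\|g(s)-p\|_1\le C\kappa D$. For small $\kappa$ we have $g(s)\ge p/2$, and $H$ is Lipschitz in that region. The chain rule gives
$$H(s)\ge H(g(s))+D-C\eta\ge H(p)+(1-C\kappa-o(1))D.$$
Again $D=0$ and $g(s)=p$.

(c) Suppose $K\delta^2\ge1/\kappa$. Let the $r$ largest states be heavy, and let $\eta$ be the mass of the others. For small $\kappa$ we have $n\ge K/2$. Since $|v_k|\le1/\delta$, we get $\beta\le4\kappa$, and Lemma 2 gives $\mathbb E\beta\le4\kappa\eta$. Lemmas 4 and 5 provide $g$ with $\|g(s)-p\|_1\le C\kappa\eta$.

Let $P_j$ be the total weight in $g^{-1}(j)$, and $s_j$ the largest weight there. Then $\sum_j(P_j-s_j)\ge\eta$. Using $1-z^{\alpha-1}\ge\min\{1,\alpha-1\}(1-z)$ on $[0,1]$, we obtain
$$\sum_\theta s(\theta)^\alpha\le\sum_jP_js_j^{\alpha-1}\le\sum_jP_j^\alpha-c\eta\le\sum_jp(j)^\alpha-(c-C\kappa)\eta .$$
For $\alpha>1$ the hypothesis says $\sum_\theta s(\theta)^\alpha\ge\sum_jp(j)^\alpha$. So $\eta=0$ and $g(s)=p$.

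*Lower bounds.* It suffices to treat binary symmetric systems. For $r>2$, use a binary symmetric channel on two letters and the identity on the rest. This channel has strength $\delta$. Lowering $H_\alpha$ for the conditional distribution on those two letters lowers it for the whole source.

Part (b) now follows from Theorem 1. Part (c) follows from Example 1, because $w_*^\alpha>p_+^\alpha+p_-^\alpha$ when $K\delta^2$ is below a small constant.

For (a), we first choose a three-valued variable $Z$ with the same first three moments as $\xi$. Take $z_+>0>z_-$ with $z_++z_-=\mathbb E(\xi-\mu)^3/\sigma^2$. Give the point $\mu+z_\pm$ the weight $\sigma^2/(z_\pm(z_\pm-z_\mp))$, and give $\mu$ the remaining weight. A direct calculation confirms the three moments. As $z_+\to\infty$ the weight of $\mu$ tends to $1$. Fix $z_+$ so large that
$$\sum_z\mathbb P(Z=z)^\alpha<p_+^\alpha+p_-^\alpha.\tag{18}$$

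Let $\tau=K\delta$ be small, and let $B$ be a large constant. The states of our explanation are real numbers:

- the $3K$ points $1/(4\delta j)$, $j\in[3K]$, each of weight $4B\delta\tau^3$, with total weight $\eta=12B\tau^4$;
- the three values of $Z$, with their weights multiplied by $1-\eta$.

For $0<b\le8\tau$ put
$$\Psi(b)=\mathbb E\frac\theta{1-b\theta}-\mathbb E\frac\xi{1-b\xi}=B\tau^3\sum_{j=1}^{3K}\frac1{j-b/(4\delta)}+O(\tau^3+\eta).$$
The error estimate uses the three matching moments, and its constant depends only on $Z$. Choose $B$ large and then $\tau$ small, so that the error is at most $B\tau^3$.

Let $b=4\delta(l+y)$, with $l$ an integer, $K\le l<2K$ and $0<y<1$. The sum over $j$ equals
$$\sum_{i=0}^{K-1}\Big(\frac1{i+1-y}-\frac1{i+y}\Big)$$
plus a term of modulus at most $1$. It is therefore at most $-5/3$ at $y=1/4$, and at least $5/3$ at $y=3/4$. So $\Psi$ has $K$ distinct zeros $b_1,\dots,b_K\in(0,8\tau)$, each at distance at least $\delta$ from every $4\delta j$. Define
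$$v_k(\theta)=\frac{\theta-b_k}{1-b_k\theta}.$$

At $\theta=1/(4\delta j)$ this equals $(1-4\delta jb_k)/(4\delta j-b_k)$, which has modulus at most $1/\delta$ for small $\tau$. At the values of $Z$ it is bounded by a constant. Thus $|v_k|\le1/\delta$ on all states.

By partial fractions, every product $\prod_{k\in S}v_k$ is a linear combination of $1$ and the functions $\theta/(1-b_k\theta)$. Since $\Psi(b_k)=0$ and $v_k(\pm1)=\pm1$,
$$\mathbb E\prod_{k\in S}v_k(\theta)=\mathbb E\prod_{k\in S}v_k(\xi)=\mathbb E\,\xi^{|S|}.$$
We have constructed a $\delta$-imitation, and
$$\sum_\theta s(\theta)^\alpha\le\sum_z\mathbb P(Z=z)^\alpha+3(4B)^\alpha K^{1+3\alpha}\delta^{4\alpha}.$$
Take $K=\lfloor c\,\delta^{-4\alpha/(1+3\alpha)}\rfloor$ with $c$ small. Then $\tau\to0$ as $\delta\to0$, and (18) gives $H_\alpha(s)<H_\alpha(p)$. ∎

## VI. Appendix

### A. Kernels in a perfect conspiracy

The proof of [1, Theorem 2] concludes that, for $K\ge3$, the full-range channels of a larger explanation all have the same kernel. This does not hold without further hypotheses.

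For a noisy binary symmetric system, take $\theta=y$ and $s=q$, and let $V_k$ read the $k$-th coordinate. These channels have full range, and their kernels are pairwise different. We do not use that theorem. Lemma 2 plays a similar role, by showing that disagreement among many agents must be carried by many states.

### B. Connection to Wyner's common information

Wyner's common information is the least mutual information between the state of an explanation and the reports. It is a lower bound on $G$.

The true system is itself an explanation, so this lower bound is at most $K(1-h(\frac{1-\delta}2))\le K\delta^2$. It therefore tends to zero at the threshold of Theorem 1, where $G$ tends to $H(p)$. For $\delta<1$ it is strictly below $H(p)$ for every $K$, so it cannot yield the equality in Theorem 1(b).

## VII. Open problems

*Orders below one.* The bounds in Theorem 2(a) differ by a logarithmic factor, and we do not know whether it is needed.

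*Larger alphabets.* For $r\ge3$ we have found the order of $K_1(p,\delta)$, but not the constant.

*Approximate explanations.* Lemmas 1 and 3 rely on (1) holding exactly, even for very unlikely reports. The thresholds may change if a small error in total variation is allowed.

*Blocks of events.* One hidden variable could explain many independent rounds at once. Determining its least entropy per round would extend [8] from two agents to many.
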